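# The Cost of Gap-Free Canonical Correlation Analysis in One Round of Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap-free canonical correlation analysis accepts any pair of directions from the enlarged space of nearly maximal canonical correlations. Machines that work in isolation need not aim at the same pair, and we ask what this costs in one round of communication. Suppose that $K$ machines hold sub-Gaussian observations of two $d$-dimensional views, that $d$ is large, that $K\gtrsim\log^4 d$, and that each local sample exceeds by logarithmic factors the size needed for one machine to be consistent. If the enlarged space has dimension at most $r$ and the machines share no randomness, attaining the pooled rate in the worst case requires order $dr$ bits per machine. With no assumption on the spectrum this is $d^2$, the number of entries of a covariance matrix. A preliminary broadcast of $s\le\log_2 d$ bits lowers the latter cost to order $d^2/2^s$. Explicit algorithms match these bounds up to one logarithmic factor. The lower bounds hold for all one-round protocols and rest on applying Brouwer's fixed point theorem to the information carried by the messages.

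## 1. Introduction

Large data sets are often stored on many machines, and moving them can cost more than analyzing them. We study canonical correlation analysis (Hotelling, 1936) in this setting.

Existing distributed methods use either one round or several. For principal components, one-round methods average local eigenvectors or projections (Garber et al., 2017; Fan et al., 2019), and their analyses assume an eigengap. For canonical correlations, the one-round method of Lv et al. (2020) transmits $d\times d$ matrices. Multi-round methods transmit only vectors (Garber et al., 2017; Chen et al., 2022; Li et al., 2025). The work closest to ours is Chen and Zhu (2024), who give a multi-round algorithm for canonical correlation analysis. They observe that the gaps in real data are very small. Following Allen-Zhu and Li (2017) and Chen et al. (2022), they therefore measure the error by the distance to an *enlarged space*, spanned by all directions whose correlation exceeds $1-\delta$ times the largest.

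Chen and Zhu (2024) motivate several rounds by the bias of local estimates and by the cost of whitening. Their gap-free analysis appears as a separate contribution. We ask whether the two are connected: *does giving up the gap make one round expensive?* Enlarging the target makes each machine's task easier. It also means that accurate local estimates may point in unrelated directions, so that they cannot be usefully averaged.

We show that this is the real obstacle, and we quantify it. Let $N$ be the total sample size, $\gamma$ a lower bound on the eigenvalues of the two covariance matrices, and $\lambda=\log(N/\gamma)$. Under the local sample size condition (2.2), for large $d$ and $K\gtrsim\log^4d$, the number of bits per machine needed for the pooled rate is as follows, up to constants.

| Dimension of the enlarged space | Bits broadcast beforehand | Necessary | Sufficient |
|---|---|---|---|
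| $1$ (an explicit gap) | $0$ | $d$ | $\lambda d$ |
| at most $r$ | $0$ | $dr$ | $\lambda dr$ |
| arbitrary | $0$ | $d^2$ | $\lambda d^2$ |
| arbitrary | $s\le\log_2d$ | $d^2/2^s$ | $\lambda d^2/2^s$ |

Without a broadcast, estimating one direction in the enlarged space costs as much as transmitting the whole space. In the unrestricted problem, each broadcast bit halves the cost. After $\log_2d$ bits, $O(1)$ vectors per machine suffice, despite unknown covariance matrices and local bias.

The usual lower bounds for distributed estimation fix a prior before seeing the protocol (Braverman et al., 2016; Barnes et al., 2020), as do those of Dudeja and Hsu (2024) for canonical correlations. Such bounds also hold under shared randomness, so they cannot give the quadratic cost. Shared randomness is known to help in distributed *testing*, where the hard alternatives are chosen after the protocol (Acharya, Canonne and Tyagi, 2020; Szabó et al., 2023). A trade-off in the seed length is also known there (Acharya, Canonne, Han, Sun and Tyagi, 2020). We borrow this order of choice, and we use the trace bound on Fisher information of Barnes et al. (2020). The new difficulty is that the machines learn the hard instance quite accurately from their own data and can adapt to it. We overcome this with a fixed point. Fixed point theorems have served a related purpose for replicable learning (Chase et al., 2023), but the protocols here are not required to agree on anything. We know of no earlier lower bound of this kind for canonical correlations or principal components.

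Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 lists the cases that remain open. The proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\sigma_\ell(\cdot)$ for the $\ell$-th largest singular value, and $\preceq$ for the positive semidefinite order. A standard Gaussian matrix has independent $N(0,1)$ entries. The positive constants $c,C,c_1,C_0,\ldots$ depend only on the sub-Gaussian constant $\varsigma$ below, and $c,C$ may change from line to line.

## 2. Methodology Development

### 2.1 A brief review and the communication model

Let $x,y\in\mathbb R^d$ have mean zero, covariance matrices $\Sigma_x,\Sigma_y$ and cross-covariance $\Sigma_{xy}$. The canonical correlations $\rho_1\ge\cdots\ge\rho_d$ are the singular values of $T=\Sigma_x^{-1/2}\Sigma_{xy}\Sigma_y^{-1/2}$. The enlarged space has dimension
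$$L_\delta=\#\{\ell:\rho_\ell>(1-\delta)\rho_1\}.$$
Let $P_x$ and $P_y$ project onto the left and right singular vectors of $T$ with $\ell>L_\delta$. We use the population version of the error of Chen and Zhu (2024),
$$\mathrm{error}(u,v)=\max\left(\frac{\|P_x\Sigma_x^{1/2}u\|^2}{\|\Sigma_x^{1/2}u\|^2},\ \frac{\|P_y\Sigma_y^{1/2}v\|^2}{\|\Sigma_y^{1/2}v\|^2}\right),\tag{2.1}$$
which is set to one if $u$ or $v$ vanishes.

Fix $\delta,\rho\in(0,1/8]$, $\gamma\in(0,1/2]$ and $\varsigma\ge2$. For $1\le r\le d$, the class $\mathcal P_r$ consists of the distributions such that

- $\gamma I\preceq\Sigma_x,\Sigma_y\preceq I$, $\rho_1\ge\rho$ and $L_\delta\le r$;
- $\mathbb E\exp\{(w^{\mathsf T}\Sigma_x^{-1/2}x)^2/\varsigma^2\}\le2$ for every unit vector $w$, and likewise for $y$.

Thus $\mathcal P_1$ has an explicit gap, while $\mathcal P_d$ imposes none.

Each of $K$ machines holds $n$ independent observations, and $N=nK$. The first machine is the center. Each machine has private random coins, independent of all others. In an *$(s,B)$-protocol*, the center first broadcasts $s$ bits, which may depend on its data and coins. Every other machine then sends one message of $B$ bits, and the center outputs $(\hat u,\hat v)$. When $s=0$, this is the usual one-shot setting. A seed that is fixed in advance is simply part of the protocol and does not count towards $s$.

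Let $\mathcal R_r(s,B)$ be the infimum of the $\varepsilon$ for which some $(s,B)$-protocol has $\mathrm{error}(\hat u,\hat v)\le\varepsilon$ with probability at least $0.9$ under every member of $\mathcal P_r$. The benchmark is the pooled rate
$$\varepsilon_N=\frac{d}{N\delta^2\rho^2};$$
see Gao et al. (2019) for the case with a gap. Throughout, with $\lambda=\log(N/\gamma)$ and a sufficiently large constant $C_0$, we assume
$$d\ge C_0\qquad\text{and}\qquad n\delta^2\rho^2\ge C_0(d+\lambda)\lambda^2.\tag{2.2}$$
The number of machines enters (2.2) only through its logarithm.

### 2.2 A distributed estimation in one round

Each machine runs alternating least squares (Golub and Zha, 1995) on fresh batches, as in the noisy power method (Hardt and Price, 2014). The regressions are solved by inner iterations preconditioned with a local covariance matrix, in the spirit of Chen and Zhu (2024). We never normalize the iterates. The output is then linear in the starting vector and almost unbiased, so it can be averaged across machines.

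Set $t=2\lceil10\lambda/\delta\rceil$ and $t'=\lceil20\lambda\rceil$. For $i\le t$ and $j\le t'$, let
$$n_i=\frac n8\left\{\frac1t+\delta e^{-\delta(t-i)/2}\right\},\qquad n_{ij}=\left\lfloor\frac{n_i}4\left(\frac1{t'}+2^{j-t'}\right)\right\rfloor .$$
These sizes satisfy $\sum_{i,j}n_{ij}\le n/2$.

**Algorithm 1 (local computation).**

1. Compute the sample second moment matrices $\hat\Sigma_x,\hat\Sigma_y$ from a pilot sample of $\lfloor n/2\rfloor$ observations. If either is singular, return zero. Otherwise set $W_0=\hat\Sigma_x^{-1/2}$, and take disjoint batches $\mathcal H_{ij}$ of sizes $n_{ij}$ from the remaining observations.
2. For $i=1,\ldots,t$, set $Q_{i0}=0$. If $i$ is odd, compute for $j=1,\ldots,t'$
$$Q_{ij}=Q_{i,j-1}+\hat\Sigma_y^{-1}\,n_{ij}^{-1}\sum_{(x,y)\in\mathcal H_{ij}}y\,(x^{\mathsf T}-y^{\mathsf T}Q_{i,j-1}).$$
If $i$ is even, interchange $x$ and $y$. Set $W_i=Q_{it'}W_{i-1}$.
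3. Return the $2d\times d$ matrix $\mathbf W$ that stacks $W_t$ above $W_{t-1}$.

Write $\mathbf W_k$ for the output of machine $k$. Numbers are sent in floating point, with relative precision $(\gamma/N)^{10}$ for magnitudes between $2^{-N^3}$ and $2^{N^3}$. Numbers outside this range are sent as zero. A packet of $3d$ numbers then takes at most $C_1d\lambda$ bits, with $C_1\ge1$, and a message holds $\beta=\lfloor B/(C_1d\lambda)\rfloor$ packets.

Lemma A.1 provides a fixed list of starting vectors $g_1,\ldots,g_J$, where $J\le Cd$ is a power of two. In both algorithms below, the center draws $g$ uniformly from this list. Common seeds are a standard device in distributed sketching (Kannan et al., 2014).

**Algorithm 2 (with a broadcast).** Split the list into $\min(2^s,J)$ blocks of equal size. Split each block into $h$ groups of at most $\beta$ vectors, with $h$ as small as possible.

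1. The center broadcasts which block contains $g$.
2. Each group of that block is assigned, by a fixed rule, $\lfloor(K-1)/h\rfloor$ of the other machines. Machine $k$ sends $\mathbf W_kg_j$ for all $g_j$ in its group.
3. The center averages the $K'=\lceil K/h\rceil$ available vectors $\mathbf W_kg$, including its own. The two halves of the average are $\hat u$ and $\hat v$.

**Algorithm 3 (without a broadcast).** Let $q=\min(2r,d)$ and $h=q/\min(\beta,q)$.

1. Machine $k$ chooses a uniformly random subset $\mathcal Z_k$ of size $q/h$ from the top $q$ right singular vectors of its matrix $W_{t-1}$. It sends $(z,\mathbf W_kz)$ for all $z\in\mathcal Z_k$.
2. The center computes $hK^{-1}\sum_{k=1}^K\sum_{z\in\mathcal Z_k}(\mathbf W_kz)(z^{\mathsf T}g)$. The two halves are $\hat u$ and $\hat v$.

## 3. Theoretical Analysis

### 3.1 What one round can achieve

**Theorem 1.** *Assume (2.2) and $B\ge C_1d\lambda$. Let*
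$$\varepsilon=C_2\,\varepsilon_N\max\left[1,\ \min\left\{K,\ \frac{\lambda dr}{B},\ \frac{\lambda d^2}{2^sB}\right\}\right].$$
*One of Algorithms 2 and 3, chosen without looking at the data, has the following property. Under every member of $\mathcal P_r$, with probability at least $0.9$,*
$$\mathrm{error}(\hat u,\hat v)\le\varepsilon\qquad\text{and}\qquad\mathrm{corr}(\hat u^{\mathsf T}x,\hat v^{\mathsf T}y)\ge(1-\delta)(1-\varepsilon)\rho_1 ,$$
*where the correlation is taken over a new observation. In particular, $\mathcal R_r(s,B)\le\varepsilon$.*

The second conclusion shows that the two directions are matched to each other. This does not follow from (2.1) when $L_\delta>1$.

With $s=\lceil\log_2d\rceil$ and $B$ of order $d\lambda$, Theorem 1 gives the pooled rate in one round, without a gap and with no logarithmic loss in the error. Chen and Zhu (2024) use nested communication loops, and their simplified bound assumes $n\gg d\log^2d/(\delta\rho_1)^4$. Condition (2.2) involves $(\delta\rho)^{-2}$ instead and depends on $\gamma$ only logarithmically. Their algorithm does more in other respects. It converges to the pooled sample solution, handles several pairs of directions, and places no restriction on $K$.

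### 3.2 What one round cannot achieve

**Theorem 2.** *Assume (2.2). For all integers $s\ge0$, $B\ge1$ and $1\le r\le d$,*
$$\mathcal R_r(s,B)\ge c\,\varepsilon_N\max\left[1,\ \min\left\{\frac{dr}{2^sB},\ \frac{d}{\log^4d},\ \frac{K^{1/2}}{\log^2d}\right\}\right].$$
*The bound already holds over the Gaussian members of $\mathcal P_r$ with $\Sigma_y=I$ and $\Sigma_x\succeq I/2$.*

The proof uses a matrix $A$, with $0\preceq A\preceq I$, that determines which directions of an $r$-dimensional space have high correlation. A small random perturbation tilts these directions out of that space. The messages carry an amount $w^{\mathsf T}\bar{\mathcal I}(A)w$ of information on the tilt of direction $w$, and the trace of $\bar{\mathcal I}(A)$ is limited by the number of bits. The machines can concentrate this information on a few directions, and they can choose these directions according to $A$. We solve the equation
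$$A=\varphi\{\bar{\mathcal I}(A)\},$$
where $\varphi$ is a decreasing cutoff function. At a solution, every direction on which the machines concentrate has low correlation. Every acceptable direction receives only about a $1/r$ share of the information.

The two theorems yield the table in Section 1.

**Corollary 1.** *Assume (2.2) and fix $M\ge C_2$. Let $B_r(s)$ be the smallest $B\ge1$ with $\mathcal R_r(s,B)\le M\varepsilon_N$. There are $c_M,C_M>0$, depending only on $M$ and $\varsigma$, such that if $d\ge C_M$ and $K\ge C_M\log^4d$, then*
$$c_M\,dr\le B_r(0)\le C\lambda\,dr\quad(1\le r\le d),\qquad c_M\frac{d^2}{2^s}\le B_d(s)\le C\lambda\frac{d^2}{2^s}\quad(2^s\le d).$$

They also determine the loss of efficiency below these thresholds when there are enough machines.

**Corollary 2.** *Assume (2.2), $B\ge C_1d\lambda$, and either $s=0$ or $r=d$. If $\Lambda=dr/(2^sB)$ satisfies $1\le\Lambda\le\min(d/\log^4d,\,K^{1/2}/\log^2d)$, then*
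$$c\Lambda\varepsilon_N\le\mathcal R_r(s,B)\le C\lambda\Lambda\varepsilon_N.$$

The same obstruction applies to the enlarged eigenspace problem of Chen et al. (2022).

**Corollary 3.** *Assume (2.2) with $\rho=1/8$. Suppose that the machines observe only $x\sim N(0,\Sigma_x)$, where $I/2\preceq\Sigma_x\preceq I$ and at most $r$ eigenvalues exceed $(1-\delta/5)\|\Sigma_x\|$. Measure the error of a unit vector by its squared distance to the span of the corresponding eigenvectors. Then the bound of Theorem 2 holds for this problem.*

## 4. Concluding Remarks

For the top pair of canonical directions, neither bias nor whitening forces several rounds or long messages under (2.2). The expensive part is agreeing on which direction to estimate, and a broadcast of $\log_2d$ bits achieves this.

Our bounds leave three cases open. First, when the messages are short relative to the number of machines, Theorem 2 has $K^{1/2}$ where Theorem 1 has $K$. The square root appears because the machines might use the random perturbation itself as a weak common seed. We do not know whether they can exploit this in the worst case. Second, when $s>0$ and $r\ll d$, the threshold lies between $dr/2^s$ and $\lambda\max\{d,\min(dr,d^2/2^s)\}$, and we have not located it. Third, we have not treated several pairs of directions.

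## Appendix A. Some Technical Lemmas

**Lemma A.1.** *There are a power of two $J\le Cd$ and vectors $g_1,\ldots,g_J\in\mathbb R^d$ with the following property. If $g$ is uniform on this list, then $\mathbb Egg^{\mathsf T}\preceq2I$, and $\Pr(\|Dg\|^2<c\|D\|_F^2)\le0.01$ for every matrix $D$ with $d$ columns.*

*Proof.* Draw the $g_j$ independently from $N(0,I)$. The slabs $\{z:|w^{\mathsf T}z|<10^{-3}\}$, with $\|w\|=1$, have Gaussian measure below $10^{-3}$ and form a class of VC dimension $O(d)$. Let $J$ be a sufficiently large multiple of $d$, rounded up to a power of two. By covariance concentration and the VC law of large numbers (Vershynin, 2018, Theorems 4.6.1 and 8.3.23), with positive probability $\mathbb Egg^{\mathsf T}\preceq2I$ and every slab contains at most $J/200$ of the vectors. Fix such a list.

Write $\|Dg\|^2=\sum_\ell\sigma_\ell(D)^2(w_\ell^{\mathsf T}g)^2$ with orthonormal $w_\ell$. By Markov's inequality, with probability at least $0.99$, the indices with $|w_\ell^{\mathsf T}g|<10^{-3}$ carry at most half of $\sum_\ell\sigma_\ell(D)^2$. ∎

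**Lemma A.2.** *Let $1\le p\le m$ and $m\ge3$.*

*(a) Let $V$ be a smooth map with bounded derivatives from $\mathbb R^{m\times p}$ to the symmetric matrices of some order at most $m$. If $Z$ has independent $N(0,\sigma^2)$ entries, then*
$$\mathbb E\|V(Z)-\mathbb EV(Z)\|\le C\sigma(\log m)^{1/2}\,\mathbb E\Big\|\sum_{i,j}\{\partial_{ij}V(Z)\}^2\Big\|^{1/2}.$$

*(b) Let $X_k$ be independent centered $m\times p$ matrices with $\|X_k\|\le R$. Put*
$$\tau^2=\max\Big(\Big\|\sum_k\mathbb EX_k^{\mathsf T}X_k\Big\|,\Big\|\sum_k\mathbb EX_kX_k^{\mathsf T}\Big\|\Big),\qquad v^2=\sup_{\|D\|_F=1}\sum_k\mathbb E\{\mathrm{tr}(D^{\mathsf T}X_k)\}^2.$$
*Then $\mathbb E\|\sum_kX_k\|\le C(\tau+v\log^{3/2}m+R\log^2m)$.*

*Proof.* Pisier (1986, Theorem 2.2) bounds the left side of (a) by $(\pi/2)\mathbb E\|\sum_{i,j}\partial_{ij}V(Z)Z'_{ij}\|$, where $Z'$ is an independent copy of $Z$. Conditionally on $Z$, apply the bound for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1).

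For (b), the sharp matrix concentration inequality of Brailovskaya and van Handel (2024, Section 2.3.2), applied to the self-adjoint dilation, gives
$$\mathbb E\Big\|\sum_kX_k\Big\|\le2\tau+C\{(v\tau)^{1/2}\log^{3/4}m+R^{1/3}\tau^{2/3}\log^{2/3}m+R\log m\}.$$
Young's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 1

Let $\kappa>0$ be a small constant, to be fixed in Section B.2, and take $C_0$ large in terms of $\kappa$. Until then, the constants $c,C$ do not depend on $\kappa$ or $C_0$. Condition (2.2) gives
$$d,\ t,\ \rho^{-1}\le N,\qquad n_{ij}\ge cC_0d,\qquad\sum_{i\le t}\frac{d}{n_i\rho^2}\le\frac C{C_0}.\tag{B.1}$$

Call a pilot sample *good* if $\|\Sigma_x^{-1/2}\hat\Sigma_x\Sigma_x^{-1/2}-I\|\le\kappa_0$ and the same holds for $y$, where $\kappa_0=C\{(d+\lambda)/n\}^{1/2}$. All $K$ pilot samples are good with probability at least $1-1/N$ (Vershynin, 2018, Theorem 4.6.1).

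Let $\Phi_i=\Sigma_x^{1/2}W_i$ and $T_i=T$ for even $i$. Let $\Phi_i=\Sigma_y^{1/2}W_i$ and $T_i=T^{\mathsf T}$ for odd $i$. Put $\Phi_i^*=T_i\cdots T_1$, $a_i=\sum_\ell\rho_\ell^{2i}$ and $a=a_t$. Define
$$\mathbf F=\begin{pmatrix}\Phi_t\\\rho_1\Phi_{t-1}\end{pmatrix},\qquad\mathbf F^*=\begin{pmatrix}\Phi_t^*\\\rho_1\Phi_{t-1}^*\end{pmatrix},\qquad\mathbf L\begin{pmatrix}\phi\\\psi\end{pmatrix}=\begin{pmatrix}P_x\phi\\P_y\psi\\\phi-T\psi/\rho_1\end{pmatrix}.$$
Note that $\|\mathbf L\|\le2$. Let $\Pi$ project onto the top $q$ right singular vectors of $W_{t-1}$.

### B.1 One machine

**Lemma B.1.** *Both blocks of $\mathbf F^*$ have squared Frobenius norm in $[a,3a]$. Conditionally on any good pilot sample,*

1. *$\mathbb E\|\mathbf F-\mathbf F^*\|_F^2\le C\kappa a$;*
2. *$\mathbb E\|\mathbf L\mathbf F\|_F^2\le CaK\varepsilon_N$ and $\|\mathbf L\,\mathbb E\mathbf F\|_F^2\le aN^{-4}$;*
3. *$\mathbb E\|\mathbf F(I-\Pi)\|_F^2\le aN^{-4}$.*

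*Proof. Step 1: the starting matrix.* The integral representation of the inverse square root gives
$$\Phi_0-I=\frac1\pi\int_0^\infty z^{-1/2}\,\Sigma_x^{1/2}(\Sigma_x+zI)^{-1}(\Sigma_x-\hat\Sigma_x)(\hat\Sigma_x+zI)^{-1}\,dz.$$
The integrand has norm at most
$$z^{-1/2}\kappa_0\|\Sigma_x^{1/2}(\hat\Sigma_x+zI)^{-1}\|\le C\kappa_0z^{-1/2}\min(\gamma^{-1/2},z^{-1/2},z^{-1}).$$
Hence $\|\Phi_0-I\|\le C\kappa_0\lambda\le\kappa$.

*Step 2: the inner loop.* Take $i$ odd; the even case is symmetric. Put
$$\Delta_j=\Sigma_y^{1/2}Q_{ij}\Sigma_x^{-1/2}-T_i,\qquad\Omega=\Sigma_y^{1/2}\hat\Sigma_y^{-1}\Sigma_y^{1/2},$$
so that $\|\Omega-I\|\le1/4$. Then $\Delta_j=(I-\Omega)\Delta_{j-1}+\Omega N_j$. Here $N_j$ is the centered average over $\mathcal H_{ij}$ of $\tilde y\{\tilde x^{\mathsf T}-\tilde y^{\mathsf T}(T_i+\Delta_{j-1})\}$, where $\tilde x,\tilde y$ are the whitened observations. Given the earlier batches, the fourth moment bounds for sub-Gaussian vectors yield, for unit $w$ and $z$,
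$$\mathbb E(w^{\mathsf T}N_jz)^2\le C(1+\|\Delta_{j-1}z\|^2)/n_{ij}.$$
Let $e_j=\sup_{w,z}\mathbb E(w^{\mathsf T}\Delta_jz)^2$, the supremum being over unit vectors. Then $e_0\le1$ and, by (B.1),
$$e_j\le e_{j-1}/16+C(1+de_{j-1})/n_{ij}\le e_{j-1}/4+C/n_{ij}.$$
Since $n_{ij}\ge2^{j-t'}n_i/8$, we obtain $e_{t'}\le C/n_i$. Also $\|\mathbb E\Delta_{t'}\|\le4^{-t'}\le N^{-20}$.

Writing $D_i$ for $\Delta_{t'}$, we have $\Phi_i=(T_i+D_i)\Phi_{i-1}$ with independent $D_i$, and
$$\|\mathbb ED_i\|\le N^{-20},\qquad\mathbb E(w^{\mathsf T}D_iz)^2\le C/n_i\quad\text{for unit }w,z.\tag{B.2}$$

*Step 3: second moments.* Let $S_i=\mathbb E\Phi_i\Phi_i^{\mathsf T}$. By (B.2),
$$S_i\preceq T_iS_{i-1}T_i^{\mathsf T}+Cn_i^{-1}\mathrm{tr}(S_{i-1})I.$$
Iterating gives
$$S_i\preceq(1+\kappa)^2(T_iT_i^{\mathsf T})^i+C\sum_{j\le i}n_j^{-1}\mathrm{tr}(S_{j-1})(T_iT_i^{\mathsf T})^{i-j}.\tag{B.3}$$
Define $b_i=\sum_\ell\max\{\rho_\ell,(1-\delta/2)\rho_1\}^{2i}\ge a_i$. Then
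$$b_{i-1}\le\{(1-\delta/2)\rho_1\}^{-2}b_i\le2b_i/\rho_1^2,\qquad b_{j-1}b_{i-j}\le d\,b_{i-1},\tag{B.4}$$
where the last bound is Chebyshev's sum inequality. Taking traces in (B.3) and using (B.1) and (B.4), induction on $i$ gives $\mathrm{tr}S_i\le(1+4\kappa)b_i$ for all $i\le t$.

From now on, let $i\in\{t-1,t\}$. Then $\delta i\ge19\lambda$, so
$$b_i\le a_i+de^{-\delta i}\rho_1^{2i}\le(1+N^{-18})a_i.$$
With (B.4), this gives $a\le\rho_1^2a_{t-1}\le3a$, which is the first claim.

By independence and (B.2),
$$\|\mathbb E\Phi_i-\Phi_i^*\Phi_0\|_F\le2d^{1/2}\{(\rho_1+N^{-20})^i-\rho_1^i\}\le N^{-16}\rho_1^i.\tag{B.5}$$
Hence $\|\mathbb E\Phi_i-\Phi_i^*\|_F\le2\kappa a_i^{1/2}$, and
$$\mathbb E\|\Phi_i-\Phi_i^*\|_F^2=\mathrm{tr}S_i-a_i-2\,\mathrm{tr}\{(\mathbb E\Phi_i-\Phi_i^*)^{\mathsf T}\Phi_i^*\}\le9\kappa a_i.$$
This proves part 1.

*Step 4: the error outside the enlarged space.* Let $P_i=P_x$ for $i=t$ and $P_i=P_y$ for $i=t-1$. By (B.3), (B.4) and $(1-\delta)/(1-\delta/2)\le e^{-\delta/2}$,
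$$\begin{aligned}\mathrm{tr}(P_iS_i)&\le2d\{(1-\delta)\rho_1\}^{2i}+Cd\sum_{j\le i}\frac{b_{j-1}\{(1-\delta)\rho_1\}^{2(i-j)}}{n_j}\\&\le N^{-18}a_i+\frac{Cdb_i}{\rho^2}\sum_{j\le i}\frac{e^{-\delta(i-j)}}{n_j}.\end{aligned}$$
Since $n_j\ge cn\delta e^{-\delta(i-j)/2}$, the last sum is at most $C/(n\delta^2)$. Thus $\mathrm{tr}(P_iS_i)\le Ca_iK\varepsilon_N$.

The third block of $\mathbf L\mathbf F$ is $D_t\Phi_{t-1}$, and
$$\mathbb E\|D_t\Phi_{t-1}\|_F^2\le Cd\,\mathrm{tr}(S_{t-1})/n_t\le CaK\varepsilon_N.$$
The bound on $\mathbf L\,\mathbb E\mathbf F$ follows from (B.2), (B.5) and $\|P_i\Phi_i^*\|\le e^{-\delta i}\rho_1^i$. This proves part 2.

*Step 5: truncation.* If $q=d$, then $\Pi=I$. Otherwise $q=2r$. For a matrix $U$ with $q$ columns, put $\mathrm{vol}(U)=\det(U^{\mathsf T}U)^{1/q}$, which is at most $\|U\|_F^2/q$.

If $U$ has orthonormal columns, then $L_\delta\le r$ and (B.2) give
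$$q^{-1}\mathbb E\|(T_j+D_j)U\|_F^2\le(1-\delta/2)\rho_1^2+Cd/n_j.$$
Let $\Gamma$ be an independent $d\times q$ standard Gaussian matrix. Apply the last bound successively to the orthonormal factor in the QR decomposition of $\Phi_{j-1}\Gamma$. By (B.1),
$$\mathbb E\,\mathrm{vol}(\Phi_{t-1}\Gamma)\le Cd\rho_1^{2(t-1)}e^{-\delta(t-1)/2}\le Cd(\gamma/N)^9\rho_1^{2(t-1)}.$$

On the other hand, $\mathrm{vol}(\Phi_{t-1}\Gamma)\ge\sigma_q(\Phi_{t-1})^2\,\mathrm{vol}(\Gamma_1)$. Here $\Gamma_1$ holds the coordinates of $\Gamma$ along the top $q$ right singular vectors of $\Phi_{t-1}$, so it is a $q\times q$ standard Gaussian matrix independent of $\Phi_{t-1}$. Its squared determinant is a product of independent $\chi^2_1,\ldots,\chi^2_q$ variables. Therefore $\mathbb E\,\mathrm{vol}(\Gamma_1)\ge\exp(\mathbb E\log\chi_1^2)\ge1/4$.

Finally,
$$\|\Phi_{t-1}(I-\Pi)\|_F^2\le d\,\sigma_q(W_{t-1})^2\le d\gamma^{-1}\sigma_q(\Phi_{t-1})^2.$$
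It follows that $\rho_1^2\,\mathbb E\|\Phi_{t-1}(I-\Pi)\|_F^2\le CN^{-7}a$. Since $D_t$ is independent of $(\Phi_{t-1},\Pi)$, (B.2) shows that $\mathbb E\|\Phi_t(I-\Pi)\|_F^2$ is at most twice as large. This proves part 3. ∎

### B.2 Aggregation

Condition on the event that all pilot samples are good. The matrices $\mathbf F_k$ of the machines are then independent and identically distributed, and they satisfy Lemma B.1 by Jensen's inequality.

Ignore rounding for the moment, and put $\phi=\Sigma_x^{1/2}\hat u$ and $\psi=\rho_1\Sigma_y^{1/2}\hat v$. In both algorithms, the stacked vector $(\phi,\psi)$ equals $\bar{\mathbf F}g$ for a random matrix $\bar{\mathbf F}$ that is independent of $g$. We claim that
$$\mathbb E\|\bar{\mathbf F}-\mathbf F^*\|_F^2\le C\kappa a,\qquad\mathbb E\|\mathbf L\bar{\mathbf F}\|_F^2\le Ca\min(K,h)\,\varepsilon_N,\tag{B.6}$$
provided that $h\le\kappa K$ in the case of Algorithm 3.

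In Algorithm 2, $\bar{\mathbf F}$ is an average of $K'$ of the $\mathbf F_k$, and $K/K'\le\min(K,h)$. So (B.6) follows from parts 1 and 2 of Lemma B.1.

In Algorithm 3, $\bar{\mathbf F}$ is the average of the $K$ matrices $\mathbf F_k\Xi_k$, where $\Xi_k=h\sum_{z\in\mathcal Z_k}zz^{\mathsf T}$. We have $\mathbb E(\mathbf F_k\Xi_k)=\mathbb E(\mathbf F_k\Pi_k)$, which is within $a^{1/2}N^{-2}$ of $\mathbb E\mathbf F_k$ in Frobenius norm by part 3. For any fixed matrix $U$, orthonormality of the vectors $z$ gives
$$\mathbb E\|U\mathbf F_k\Xi_k\|_F^2\le h\,\mathbb E\|U\mathbf F_k\|_F^2.$$
The bias–variance decomposition, with $U=I$ and $U=\mathbf L$, now gives (B.6).

Next we account for rounding. With probability at least $0.99$, we have $\sum_k\|\mathbf F_k\|_F^2\le CKa$, and then $\|\mathbf W_k\|_F\le N^2(a/\gamma)^{1/2}$ for all $k$. Also $\|g\|\le N$, $h\le d$ in Algorithm 3, and $2^{-N^2}\le a^{1/2}\le N$. Thus no overflow occurs, and rounding moves $(\phi,\psi)$ by at most $N^{-2}a^{1/2}$.

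Put $\varepsilon'=\min(K,h)\varepsilon_N$. By (B.6), Lemma A.1 and Markov's inequality, the following hold together with unconditional probability at least $0.9$:

- both blocks of $\mathbf F^*g$ have squared norm at least $ca$;
- $\|(\phi,\psi)-\mathbf F^*g\|^2\le C\kappa a$;
- $\|\mathbf L(\phi,\psi)\|^2\le Ca\varepsilon'$.

Fix $\kappa$ so small that the first two imply $\|\phi\|^2,\|\psi\|^2\ge ca/4$. The third then gives $\mathrm{error}(\hat u,\hat v)\le C\varepsilon'$ and $\|\phi-T\psi/\rho_1\|^2\le C\varepsilon'\|\phi\|^2$. Here $C\varepsilon'<1$ by (2.2). Consequently,
$$\mathrm{corr}(\hat u^{\mathsf T}x,\hat v^{\mathsf T}y)=\frac{\phi^{\mathsf T}T\psi}{\|\phi\|\|T\psi\|}\cdot\frac{\|T\psi\|}{\|\psi\|}\ge(1-C\varepsilon')^{1/2}\cdot(1-\delta)\rho_1(1-C\varepsilon')^{1/2}.$$

In Algorithm 2, $h\le C\max\{1,\lambda d^2/(2^sB)\}$. In Algorithm 3, $h\le C\max(1,\lambda dr/B)$. If the latter $h$ exceeds $\kappa K$, we use Algorithm 2, whose factor is at most $K\le h/\kappa$. Otherwise we use whichever algorithm has the better bound. ∎

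## Appendix C. Proof of Theorem 2

The broadcast can be removed by letting each machine send its answers to all $2^s$ possible broadcasts. We therefore assume that there is no broadcast and that the messages have $B'=2^sB$ bits. Set $p=\min(r,\lfloor10^{-5}d\rfloor)\ge cr$ and $m=d-p$.

### C.1 A family of distributions

Let $\mathcal A$ be the set of symmetric $p\times p$ matrices with $0\preceq A\preceq I$. For $A\in\mathcal A$ and $Z\in\mathbb R^{m\times p}$, define
$$H=\begin{pmatrix}A&\nu Z^{\mathsf T}\\\nu Z&0\end{pmatrix},\qquad\Theta=2\rho(I+8\delta H),\qquad\nu=\frac1{96\,\delta\rho\,n^{1/2}}.$$
Let $y$ and $e$ be independent $N(0,I_d)$ vectors, and put $x=(\Theta y+e)/2^{1/2}$. Let $\mathcal S$ be the span of the eigenvectors of $H$ with eigenvalues above $1/2$.

**Lemma C.1.** *If $\|A\|=1$ and $\nu\|Z\|\le1/10$, then this distribution belongs to $\mathcal P_r$. Moreover, $\mathrm{error}(u,v)\le\varepsilon<1$ implies that $v/\|v\|$ is within $\varepsilon^{1/2}$ of $\mathcal S$.*

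*Proof.* The eigenvalues of $H$ lie in $[-0.1,1.1]$. The largest is at least one, and at most $p$ of them exceed $0.1$. Hence $0\preceq\Theta\preceq I$, and $\Sigma_x=(I+\Theta^2)/2$ lies between $I/2$ and $I$.

We have $\Sigma_y=I$ and $T=f(\Theta)$, where $f(\theta)=\theta(1+\theta^2)^{-1/2}$. The largest eigenvalue $\theta_1$ of $\Theta$ is at least $2\rho$, so $\rho_1\ge\rho$. An eigenvalue of $H$ that is at most $1/2$ corresponds to an eigenvalue $\theta$ of $\Theta$ with
$$\theta/\theta_1\le(1+4\delta)/(1+8\delta)\le1-2\delta.\tag{C.1}$$
As $f(\theta)/\theta^{1/2}$ increases on $[0,1]$, this gives $f(\theta)\le(1-\delta)\rho_1$. Therefore the enlarged space for $y$ is contained in $\mathcal S$, and $L_\delta\le p$. ∎

We next pass to a Gaussian location model. Suppose that machine $k$ observes
$$\tilde A_k=A+2\nu G_k,\qquad O_k=Z+G_k'+G_k'',\tag{C.2}$$
where all the $G$ matrices are independent and standard Gaussian. The machine can simulate its data from (C.2) and private coins, as follows.

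With a private standard Gaussian matrix $G'''$, the matrices $\nu O_k\pm2^{1/2}\nu G'''$ are independent copies of $\nu Z$ plus $N(0,4\nu^2)$ noise. These give the two off-diagonal blocks, and the last diagonal block is pure noise. So the machine can form $H+2\nu G$, and hence $O=\Theta+G/(3n^{1/2})$, where $G$ is a $d\times d$ standard Gaussian matrix.

It then draws independent $n\times d$ standard Gaussian matrices $Y$ and $Y'$. If $\|Y\|\le3n^{1/2}$, it sets
$$2^{1/2}X=YO+\{I-YY^{\mathsf T}/(9n)\}^{1/2}Y',$$
and otherwise it sets $X=0$. In the first case, given $Y$, the matrix $2^{1/2}X-Y\Theta$ is standard Gaussian, as required. The second case has probability at most $e^{-n/2}$.

By (2.2), the simulated data of all machines are within total variation distance $Ke^{-n/2}\le0.001$ of the true data. It thus suffices to study protocols in model (C.2).

Let $M_k$ be the message of machine $k\ge2$. Let $M_1$ consist of the entire input and coins of the center, and put $\mathcal M=(M_1,\ldots,M_K)$. We give $Z$ independent $N(0,\sigma^2)$ entries, with $\sigma\le1$ to be chosen.

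### C.2 The fixed point

**Lemma C.2.** *For every protocol and every $\sigma$, there are $A\in\mathcal A$ with $\|A\|=1$ and an orthogonal projection $P$ on $\mathbb R^m$ of rank at least $m-p/2$ such that, at this $A$,*
$$\mathbb E\|P\,\mathbb E(Z\mid\mathcal M)A\|\le C\sigma^2\left\{(KB'/p)^{1/2}+\sigma(Km\log m)^{1/2}+(K^{1/2}+m^{1/2})\log^2m\right\}.\tag{C.3}$$
*The left side is also at most $2\sigma^2(Km)^{1/2}$.*

*Proof. Step 1: the posterior mean.* The Gaussian matrix $Z-\sigma^2\sum_kG_k''$ is uncorrelated with every $O_k$, so it is independent of $\mathcal M$. Hence
$$\mathbb E(Z\mid\mathcal M)=\sigma^2\,\mathbb E\Big(\sum_kG_k''\ \Big|\ \mathcal M\Big).$$
Since $\mathbb E\|\sum_kG_k''\|\le2(Km)^{1/2}$, this already gives the last claim.

Define
$$S_k=\mathbb E(G_k''\mid\tilde A_k,\,Z+G_k',\,M_k).$$
Given $Z$ and all the $(\tilde A_k,G_k')$, the pairs $(G_k'',M_k)$ are independent across $k$. Therefore $S_k$ is also the conditional mean of $G_k''$ given $Z$, all the $(\tilde A_l,G_l')$, and $\mathcal M$. By Jensen's inequality, for any fixed $A\in\mathcal A$ and any projection $P$,
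$$\mathbb E\|P\,\mathbb E(Z\mid\mathcal M)A\|\le\sigma^2\Big(2m^{1/2}+\mathbb E\Big\|\sum_{k\ge2}PS_kA\Big\|\Big).\tag{C.4}$$
Given $Z$, the matrices $S_k$ are independent and centered.

*Step 2: choosing $A$ and $P$.* Define
$$\mathcal I(\tilde A,w)=\sum_{k\ge2}\mathbb E(S_k^{\mathsf T}S_k\mid\tilde A_k=\tilde A,\ Z+G_k'=w),$$
and define $\mathcal I'$ in the same way with $S_kS_k^{\mathsf T}$. These functions are determined by the encoders and do not depend on $A$. By Jensen's inequality, both take values between $0$ and $KmI$.

If $\mu$ is the mean of a standard Gaussian matrix $G$ given an event of probability $\pi$, then
$$e^{\|\mu\|_F^2}\le\pi^{-1}\mathbb Ee^{\mathrm{tr}(\mu^{\mathsf T}G)}=\pi^{-1}e^{\|\mu\|_F^2/2}.$$
So $\|\mu\|_F^2\le2\log(1/\pi)$. Averaging over the at most $2^{B'}$ values of each message gives $\mathrm{tr}\,\mathcal I=\mathrm{tr}\,\mathcal I'\le2KB'$.

Let $\bar{\mathcal I}(A)=\mathbb E\,\mathcal I(A+2\nu G,Z+G')$, and define $\bar{\mathcal I}'(A)$ likewise. As a Gaussian convolution of a bounded function, $\bar{\mathcal I}$ is continuous in $A$. Put
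$$\alpha=4KB'/p,\qquad\varphi(z)=\min\{1,\max(0,2-z/\alpha)\}.$$
Applying $\varphi$ to the eigenvalues, the map $A\mapsto\varphi\{\bar{\mathcal I}(A)\}$ is continuous from the compact convex set $\mathcal A$ to itself. By Brouwer's theorem it has a fixed point, which we take as $A$.

The smallest eigenvalue of $\bar{\mathcal I}(A)$ is at most $\alpha/2$, so $\|A\|=1$. Since $z\varphi(z)^2\le2\alpha$, we have $A\bar{\mathcal I}(A)A\preceq2\alpha I$. At most $p/2$ eigenvalues of $\bar{\mathcal I}'(A)$ exceed $\alpha$. Let $P$ project onto the remaining eigenvectors, so that $P\bar{\mathcal I}'(A)P\preceq\alpha I$.

*Step 3: the dependence on $Z$.* Define
$$V(z)=\sum_{k\ge2}A\,\mathbb E(S_k^{\mathsf T}S_k\mid Z=z)A,\qquad V'(z)=\sum_{k\ge2}P\,\mathbb E(S_kS_k^{\mathsf T}\mid Z=z)P.$$
By Step 2, $\|\mathbb EV(Z)\|\le2\alpha$. We can write $V(z)=\mathbb EU(z+G')$ for a function $U$ with $0\preceq U\preceq KmI$. Therefore $\partial_{ij}V(z)=\mathbb E\{U(z+G')G'_{ij}\}$. For every vector $w$, Bessel's inequality gives
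$$\sum_{i,j}\|\partial_{ij}V(z)w\|^2\le\mathbb E\|U(z+G')w\|^2\le Km\,w^{\mathsf T}V(z)w.$$
Lemma A.2(a) now yields
$$\mathbb E\|V(Z)\|\le2\alpha+C\sigma\{Km\log m\cdot\mathbb E\|V(Z)\|\}^{1/2}.$$
The same argument applies to $V'$. Solving these inequalities,
$$\mathbb E\|V(Z)\|+\mathbb E\|V'(Z)\|\le C(\alpha+\sigma^2Km\log m).\tag{C.5}$$

*Step 4: the norm of the sum.* Work conditionally on $Z$, and put $X_k=PS_kA$. The parameters of Lemma A.2(b) satisfy $\tau^2\le\|V(Z)\|+\|V'(Z)\|$. By Jensen's inequality, they also satisfy $v^2\le K$.

Multiply the $X_k$ by independent random signs, which costs at most a factor of two. Then truncate them at norm $R=4m^{1/2}+2(2\log K)^{1/2}$. The truncated terms are centered, and their parameters are no larger. By Jensen's inequality and Gaussian concentration, the discarded terms contribute at most
$$\sum_k2\,\mathbb E(\|X_k\|-R/2)_+\le2K\,\mathbb E(\|G_1''\|-R/2)_+\le4.$$
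Lemma A.2(b) therefore gives
$$\mathbb E\Big(\Big\|\sum_{k\ge2}X_k\Big\|\ \Big|\ Z\Big)\le C\left[\{\|V(Z)\|+\|V'(Z)\|\}^{1/2}+(K^{1/2}+m^{1/2})\log^2m\right].$$
Taking expectations and using (C.4) and (C.5) proves (C.3). ∎

### C.3 An accurate estimate makes the posterior mean large

Put $\xi=\nu\sigma m^{1/2}$. By (2.2), $\xi\le10^{-3}$.

**Lemma C.3.** *Suppose that the original protocol has error at most $(\xi/100)^2$ with probability at least $0.9$ under every distribution in Lemma C.1. Then, for $A$ and $P$ as in Lemma C.2,*
$$\mathbb E\|P\,\mathbb E(Z\mid\mathcal M)A\|\ge\sigma m^{1/2}/20.$$

*Proof.* Write $\tilde Z=\nu Z$. Since $p\le10^{-5}d$ and $d$ is large, the standard bounds on Gaussian singular values give $\mathbb E\|\tilde Z\|^2\le1.02\xi^2$. They also give, with probability at least $0.999$,
$$0.99\xi\le\sigma_p(P\tilde Z)\le\|\tilde Z\|\le1.01\xi.\tag{C.6}$$
Lemma C.1 applies whenever (C.6) holds.

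Write $\hat v/\|\hat v\|=(\hat w_1,\hat w_2)$ with $\hat w_1\in\mathbb R^p$ and $\hat w_2\in\mathbb R^m$. Let $(w_1,w_2)$ be its projection onto $\mathcal S$. Let $\mathcal E$ be the event that (C.6) holds and that these two vectors are within $\xi/100$ of each other. Allowing for the simulation error, $\Pr(\mathcal E)\ge0.89$.

On $\mathcal E$, we can write $(w_1,w_2)=H(z_1,z_2)$ with $\|(z_1,z_2)\|\le2$. That is,
$$w_1=Az_1+\tilde Z^{\mathsf T}z_2,\qquad w_2=\tilde Zz_1.$$
Hence $\|w_2\|\le2.02\xi$ and $\|w_1-Az_1\|\le2.02\xi$. It follows that
$$z_1^{\mathsf T}Aw_1\ge\|w_1\|^2-2.02\xi\ge0.99.$$
By (C.6), $\|\tilde Z^{\mathsf T}P\tilde Z-\xi^2I\|\le0.021\xi^2$. Therefore
$$w_2^{\mathsf T}P\tilde ZAw_1=z_1^{\mathsf T}\tilde Z^{\mathsf T}P\tilde ZAw_1\ge(0.99-0.042)\xi^2\ge0.94\xi^2.$$
Replacing $(w_1,w_2)$ by $(\hat w_1,\hat w_2)$ changes the left side by at most $0.02\xi^2$. Also $\|\hat w_2\|\le2.03\xi$.

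Define $\zeta=\hat w_2^{\mathsf T}P\tilde ZA\hat w_1/\|\hat w_2\|$, with $\zeta=0$ if $\hat w_2=0$ or $\hat v=0$. We have shown that $\zeta\ge0.45\xi$ on $\mathcal E$, and $|\zeta|\le\|\tilde Z\|$ always. By the Cauchy–Schwarz inequality,
$$\mathbb E\zeta\ge0.89\times0.45\,\xi-(0.11\times1.02)^{1/2}\xi\ge\xi/20.$$
Since $\hat w_1$ and $\hat w_2$ are functions of $\mathcal M$, we also have $\mathbb E\zeta\le\nu\,\mathbb E\|P\,\mathbb E(Z\mid\mathcal M)A\|$. ∎

### C.4 Completion of the proof

Let $\Lambda$ be the maximum appearing in Theorem 2. Take $\sigma^2=c_1\Lambda/K$ for a small constant $c_1$, and note that $\sigma\le1$.

If $\Lambda=1$, the last claim of Lemma C.2 gives
$$\mathbb E\|P\,\mathbb E(Z\mid\mathcal M)A\|\le2c_1^{1/2}\sigma m^{1/2}.$$
If $\Lambda>1$, the right side of (C.3), divided by $\sigma m^{1/2}$, equals
$$C\left\{\Big(\frac{c_1\Lambda B'}{pm}\Big)^{1/2}+c_1\Lambda\Big(\frac{\log m}K\Big)^{1/2}+\Big(\frac{c_1\Lambda}m\Big)^{1/2}\log^2m+\Big(\frac{c_1\Lambda}K\Big)^{1/2}\log^2m\right\}.$$
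This is at most $Cc_1^{1/2}$ by the definition of $\Lambda$. For small $c_1$, both cases contradict the conclusion of Lemma C.3. Hence no protocol satisfies its hypothesis, and
$$\mathcal R_r(s,B)\ge(\xi/100)^2\ge c\Lambda\varepsilon_N.\qquad∎$$

## Appendix D. Proofs of the Corollaries

For Corollary 1, choose $C_M$ so that the last two terms in the minimum of Theorem 2 exceed $M/c$. Then $\mathcal R_r(s,B)\le M\varepsilon_N$ forces $dr/(2^sB)\le M/c$. The upper bounds follow from Theorem 1 with $B=\lceil C_1\lambda dr\rceil$ and $B=\lceil C_1\lambda d^2/2^s\rceil$, respectively. Corollary 2 follows by substitution in the two theorems.

For Corollary 3, discard $y$ in the family of Section C.1. The matrix $\Sigma_x=(I+\Theta^2)/2$ has the same eigenvectors as $H$, and $\theta_1\ge1/4$. For $\theta$ as in (C.1),
$$\frac{\theta_1^2-\theta^2}{1+\theta_1^2}\ge\frac{3.5\,\delta\,\theta_1^2}{1+\theta_1^2}\ge\frac\delta5.$$
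So the enlarged eigenspace is contained in $\mathcal S$. This is the only property of the error that the proof of Theorem 2 uses. ∎
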